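# Multiparameter Egocentric Modeling: A Revision Rule that Converges to Exact Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**—In egocentric modeling, agents optimize against simplified models of one another and revise these models from data. Seah and Shamma proved convergence for one model parameter, smoothed policies, and unbiased measurements of steady-state behavior. We remove these three restrictions by changing the revision rule. We consider finite systems that have one closed class under fully mixed policies and whose models are continuous and subanalytic in the parameters. The agents pool one vector per revision and know an exponent $K$ such that an action probability floor $\varepsilon$ gives hitting times $O(\varepsilon^{-K})$. Such an exponent always exists. Almost surely, models and policies converge to a single pair in which the policies are exactly optimal and the models match the observed long-run averages. The error at stage $k$ is $O(k^{-1/(K+2)})$ up to logarithmic factors, with constants depending on the system and the sample path. For every integer $K\ge0$, no rule guarantees a better exponent for this error.

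## I. INTRODUCTION

An agent in a large system can seldom afford a faithful description of the other agents. One remedy is to summarize them by a few statistics, optimize as though these statistics were exogenous, and correct the summary from experience. Since the agents' policies shape the statistics, it is unclear whether the corrections settle down.

Seah and Shamma [1] studied this question for the Roboflag drill [2], with a scalar parameter revised by running averages. Their Theorem 4.1 gives almost sure convergence under two idealizations. Optimal policies are replaced by softmax policies of fixed temperature, and each measurement is assumed unbiased for the steady-state statistic. They leave the case of several parameters open.

The consistency condition was later developed into empirical evidence equilibrium [3]. The closest convergence result known to us is that of Hamed, Marden, and Shamma [4]. It allows many parameters and independent updates. It assumes sufficiently weak coupling, ergodicity under every policy profile, exact steady-state frequencies and, for greedy policies, a strictly optimal action in each state at equilibrium. Misspecified Bayesian learning can fail to converge [5]. Hypothesis testing [6] and calibration [7] keep play near equilibrium most of the time, which is weaker than convergence. Recent rates for stochastic fixed point problems rely on nonexpansiveness or monotonicity [8], [9], and subanalytic geometry has been used to prove convergence of descent methods [10]. None of these stability properties is available here.

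We give a rule that converges for any number of parameters and any strength of coupling, using only data from the running system. Its limiting policies are exactly optimal, even if the chain they induce has several closed classes. In that case the steady-state statistics may be discontinuous at the limit, and hitting times diverge along the way. We determine the resulting worst-case rate exponent. The rule also has a smoothed mode, which uses the same information as [1] and has exponent $1/2$. Unlike the dynamics of [4], our rule has the agents pool their reports. The guarantees are asymptotic and make no claim of computational efficiency.

Several ingredients are borrowed. We discard candidates by testing, as in [6] and in switching control [11]. We sample at determinant-maximizing (Fekete) points, as with barycentric spanners [12]. We use vanishing trembles [13] and Pawłucki's Puiseux theorem with parameters [14]. The main step is to show that near some possibly singular solution, the consistency equations become almost affine in polynomial coordinates of polylogarithmic degree. The agents exploit these coordinates without having to identify them.

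Section II sets up the model. Section III shows why the original iteration must be changed. Section IV states and proves the convergence theorem and the matching lower bound. Section V concludes.

## II. DECENTRALIZED OPTIMIZATION

### A. Markov Model

There are $N$ agents and a finite state space $S$. At state $s$, agent $i$ sees a local state $s_i$, which is a function of $s$, and selects an action from a finite set $U_i(s_i)$. The next state is drawn from a fixed law depending on $s$ and the joint action. The agents need not know this law.

A profile $\sigma=(\sigma_i(\cdot\mid s_i))$ belongs to a product of simplices $\Sigma$ and induces a transition matrix $P_\sigma$. It is *fully mixed* if all its entries are positive.

The model parameter $\theta$ ranges over a compact convex polytope $\Theta\subset\mathbb R^d$. It is meant to predict the mean of a statistic $f(s,\theta)\in\Theta$. In the drill of [1], $f$ indicates that Defender 1 is to the left of Defender 2. Dependence of $f$ on $\theta$ accommodates conditional frequencies. For example, let $f_x$ equal this indicator when Defender 1 is at position $x$, and equal $\theta_x$ otherwise. The stationary mean of $f_x-\theta_x$ then vanishes exactly when $\theta_x$ is the conditional frequency at $x$, provided $x$ has positive probability.

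### B. Subjective Optimization

Agent $i$ has a subjective stage cost $g_i(s_i,a,\theta)$, a subjective transition vector $T_i(s_i,a,\theta)$, and a discount factor $\rho\in(0,1)$. It solves

$$J^*_{i,\theta}(s_i)=\min_a v_i(a;s_i,\theta),\qquad v_i(a;s_i,\theta)=g_i(s_i,a,\theta)+\rho\,T_i(s_i,a,\theta)^TJ^*_{i,\theta}.$$

We write $v(\theta)$ for the vector of all the $v_i(a;s_i,\theta)$.

Throughout, "subanalytic" means globally subanalytic. This class contains semialgebraic maps and restrictions of analytic maps to compact boxes. It is closed under first-order definitions [15].

*Assumption 2.1:* The functions $g_i$, $T_i$, and $f$ are continuous and subanalytic in $\theta$.

*Assumption 2.2:* For fully mixed $\sigma$, the chain $P_\sigma$ has a single closed class.

The drill satisfies both assumptions. Its transition probabilities are polynomials in $\theta$, both of its stage costs are minima of polynomials, and Assumption 2.2 follows from [1, Proposition 4.1]. It does have profiles with many closed classes, such as the one in which neither defender moves.

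For fully mixed $\sigma$, let $\pi_\sigma$ be the stationary distribution and set

$$\Pi(\theta,\sigma)=\sum_s\pi_\sigma(s)f(s,\theta),\qquad \operatorname{hit}(\sigma)=\min_{s^\circ}\max_s E_s\{\text{time to reach }s^\circ\}.$$

We call $K\ge0$ a *mixing exponent* if there is a constant $C$ such that

$$\operatorname{hit}(\sigma)\le C\varepsilon^{-K}\quad\text{whenever all entries of $\sigma$ are at least }\varepsilon>0. \tag{1}$$

The value $K=N(|S|-1)$ always works. Indeed, a fixed state of the closed class can be reached from anywhere in at most $|S|-1$ transitions, each of probability at least a constant times $\varepsilon^N$.

If every $P_\sigma$, $\sigma\in\Sigma$, has a single closed class, then $K=0$ works. In that case the hitting time of a recurrent state of $P_\sigma$ is bounded near $\sigma$, and $\Sigma$ is compact.

### C. Consistency

Define the optimality gap

$$\Delta(\theta,\sigma)=\max_{i,s_i}\Big[\sum_a\sigma_i(a\mid s_i)v_i(a;s_i,\theta)-\min_av_i(a;s_i,\theta)\Big].$$

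A pair $(\theta,\sigma)$ is *consistent* if $\Delta(\theta,\sigma)=0$ and $\theta=\sum_s\pi(s)f(s,\theta)$ for some stationary distribution $\pi$ of $P_\sigma$. We measure progress by

$$e(\theta,\sigma)=\Delta(\theta,\sigma)+\max_\pi\Big|\theta-\sum_s\pi(s)f(s,\theta)\Big|, \tag{2}$$

where the maximum is over all stationary distributions of $P_\sigma$. Norms are Euclidean.

## III. EVOLUTIONARY COOPERATION

Stages are grouped into consecutive intervals $I_1,I_2,\dots$, and $k_n$ denotes the last stage of $I_n$. The state is never reset. During $I_n$ the agents use a pair $(\theta(n),\sigma(n))$ and record

$$\theta_{\rm obs}(n)=\frac1{|I_n|}\sum_{k\in I_n}f(s(k+1),\theta(n)).$$

The iteration analyzed in [1] uses the softmax profile $\sigma^\tau(\theta)$, with action probabilities proportional to $\exp(-v_i(a;s_i,\theta)/\tau)$, and the update

$$\theta(n+1)=\theta(n)+\tfrac1{n+1}\big(\theta_{\rm obs}(n)-\theta(n)\big). \tag{3}$$

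Write $\Pi_\tau(\theta)=\Pi(\theta,\sigma^\tau(\theta))$. Two examples limit what an extension of [1] can look like. The first is of a kind familiar from stochastic fictitious play [16].

*Proposition 3.1:* There is a system with $d=2$, satisfying Assumptions 2.1 and 2.2 and having unbiased measurements, for which (3) almost surely fails to converge when $\tau<1/2$.

*Proof:* Two agents each have one local state, actions $\pm1$, and costs $g_i=-a\theta_i$, with $\Theta=[-1,1]^2$. The state is the previous joint action, $f=\frac12(a_1-a_2,\,a_1+a_2)$, and intervals last one stage.

Then $\Pi_\tau(\theta)$ is obtained by rotating $(\tanh(\theta_1/\tau),\tanh(\theta_2/\tau))$ through $45^\circ$ and dividing by $\sqrt2$. For $\theta\ne0$, the unrotated vector makes an angle below $45^\circ$ with $\theta$. Hence $0$ is the only fixed point. It is also the only possible limit, since the noise series in (3) converges while the step sizes have infinite sum.

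The Jacobian of $\Pi_\tau(\theta)-\theta$ at $0$ has eigenvalues with real part $1/(2\tau)-1>0$. Pemantle's theorem [17, Theorem 1] states that a recursion with steps of order $1/n$, smooth drift, and bounded noise that is uniformly nondegenerate in all directions converges to a linearly unstable equilibrium with probability zero. These hypotheses hold near $0$. $\square$

*Proposition 3.2:* There is a system with $d=1$, satisfying Assumptions 2.1 and 2.2, in which no rule that always has $\Delta(\theta(n),\sigma(n))=0$ can make $\theta(n)$ and the time average of $f$ converge to a common limit.

*Proof:* Take $S=\{0,1\}$, $\Theta=[0,1]$, $f(s)=s$, and one agent with one local state. The agent can keep the state at cost $0$, set it to $1$ at cost $\theta-1/3$, or set it to $0$ at cost $2/3-\theta$.

Suppose the common limit $\theta^*$ is below $2/3$. The third action is eventually unused, so the state is eventually constant, which forces $\theta^*=0$. Near $0$, however, only the second action is optimal, so the time average is $1$. This is a contradiction. The case $\theta^*>1/3$ is symmetric. $\square$

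Thus averaging must be replaced, and exact optimality can in general be required only in the limit.

## IV. ANALYSIS OF CONVERGENCE

### A. Revised Iterations and Main Result

The agents maintain a common vector $z\in\mathbb R^D$ that encodes the pair they deploy. There are two modes.

*Exact mode.* Here $z=(z_\theta,z_\sigma)$, with $z_\sigma$ indexed like a profile. Let $\Omega=\{z:z_\sigma>0\}$ and $X=\Theta\times\Sigma$. The model $\theta(z)$ is the projection of $z_\theta$ onto $\Theta$. The profile $\sigma(z)$ is obtained by normalizing each block $(i,s_i)$ of $z_\sigma$ to have sum one. Set

$$G(z)=\Big(\Pi(\theta(z),\sigma(z)),\ \operatorname{proj}_\Sigma\big[\sigma(z)-v(\theta(z))\big]\Big).$$

*Smoothed mode.* Here $D=d$, $\Omega=\mathbb R^d$, and $X=\Theta$. Set $\theta(z)=\operatorname{proj}_\Theta z$, $\sigma(z)=\sigma^\tau(\theta(z))$, and $G(z)=\Pi_\tau(\theta(z))$. In this mode the algorithm below is always run with $K=0$.

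In either mode, $G$ maps $\Omega$ into $X$. Define the residual

$$F(z)=z-G(z).$$

After an interval spent at $z$, the agents form $G_{\rm obs}$ by substituting $\theta_{\rm obs}$ for $\Pi$ in $G(z)$. In exact mode, each agent computes its own blocks of the second component from its own subjective problem. The vector $G_{\rm obs}$ is all that is shared.

Let $b=(D+2)^2$. For $j\ge1$, define

$$\lambda_j=j^{1/7},\quad t_j=\exp(-\lambda_j^{1/b}),\quad r_j=\lambda_j^{-4},\quad M_j=\lceil\lambda_j^{1/b}\rceil,\quad L_j=\lceil\lambda_j^{21}t_j^{-(K+2)}\rceil .$$

Let $\mathcal P_j$ be the space of polynomials on $\mathbb R^D$ of degree at most $M_j^D$, and let $m_j$ be its dimension.

A *seed* is a triple $(u,j_0,A)$, where $u\in(1,2)^D$ is rational, $j_0\ge1$ is an integer, and $A$ is a finite union of closed boxes with rational vertices. Fix an enumeration of all seeds.

*Algorithm 4.1:*

1. *Initialization:* Begin a *trial* with the next seed. Set $j=j_0$ and $A_j=A$. To *abort* means to return to this step.

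2. *Phase $j$:*
   - a) Choose *nodes* $z_1,\dots,z_{m_j}\in A_j$ that maximize the absolute determinant of the evaluation matrix of a basis of $\mathcal P_j$, with deterministic tie-breaking. Abort if $A_j$ is empty or the maximum is zero. Let $\varphi_l\in\mathcal P_j$ be the Lagrange polynomials of the nodes.
   - b) Abort if some node is farther than $1/\lambda_{j'}$ from a node of phase $j'$ of this trial, for some $j_0\le j'\le j$. In exact mode, also abort if some node has an entry of $z_\sigma$ outside $[t_j,2]$.
   - c) For each $l$, deploy $(\theta(z_l),\sigma(z_l))$ for one interval of $L_j$ stages, and set $F_l=z_l-G_{\rm obs}$. Abort if $|F_l|>3\sqrt D\,t_j$.

3. *Update:* Set
$$\widehat F=\sum_l\varphi_lF_l,\qquad \widehat A=\{z\in\mathbb R^D:|\varphi_l(z)|\le2\text{ for all }l\},$$
$$A_{j+1}=\{z\in\widehat A:|\widehat F(z)-t_{j+1}u|\le t_{j+1}r_{j+1}\}.$$
Increase $j$ by one and go to step 2.

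Since $z=\sum_l\varphi_l(z)z_l$, the sets $\widehat A$ and $A_{j+1}$ are compact. The algorithm steers the residual to zero along the ray through $u$. In exact mode, this keeps the action probabilities bounded below by a constant times $t_j$.

*Theorem 4.1:* Let Assumptions 2.1 and 2.2 hold, and run Algorithm 4.1 in exact mode with a mixing exponent $K$. From any initial state, the following hold almost surely.

1. The pairs $(\theta(n),\sigma(n))$ converge to a consistent pair $(\theta^*,\sigma^*)$. The time average of $f$ along the trajectory converges to $\theta^*$.
2. The error satisfies
$$e(\theta(n),\sigma(n))=O\big(k_n^{-1/(K+2)}(\log k_n)^{15b}\big).$$
3. The number of revisions satisfies $n=O((\log k_n)^{8b})$.

In smoothed mode, under the same two assumptions and for any $\tau>0$, the following hold almost surely. Both $\theta(n)$ and the time average of $f$ converge to a point $\theta^*=\Pi_\tau(\theta^*)$, statement 3 holds, and

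$$|\theta(n)-\Pi_\tau(\theta(n))|=O\big(k_n^{-1/2}(\log k_n)^{15b}\big).$$

The implied constants may depend on the system and the sample path.

The bounds apply to every deployed pair, including those used for exploration. Consistent pairs are not assumed to be isolated, stable, or nondegenerate.

*Theorem 4.2:* For each integer $K\ge0$, there is a family of systems indexed by $\mu\in[1/3,2/3]$ with the following properties. The systems differ only in their true dynamics, satisfy Assumptions 2.1 and 2.2, and have mixing exponent $K$. For any rule and almost every $\mu$, the error (2) of the pair in use at stage $k$ is $o(k^{-1/(K+2)})$ with probability zero. This includes randomized rules that observe all states and actions.

### B. Proof of Theorem 4.1

The proof consists of five claims. The letter $C$ denotes deterministic constants that do not depend on the phase. We omit the subscript $j$ when possible and write $\kappa=\lambda^{-5}$. As $j\to\infty$,

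$$m=o(\lambda),\qquad M^{D+1}=o(\lambda^{1/2}),\qquad 0\le1-t_{j+1}/t_j\le\lambda^{-6}. \tag{4}$$

These follow from $m\le(M^D+1)^D$, the choice of $b$, and $(j+1)^{1/(7b)}-j^{1/(7b)}\le j^{1/(7b)-1}$. Also, $\lambda_{j+1}/\lambda_j\to1$, and every positive power of $t$ is eventually smaller than every negative power of $\lambda$.

*Claim 4.1:* There is a subanalytic map $H:(0,\infty)^D\to\Omega$ with

$$F(H(y))=y,\qquad H(y)\in X+y.$$

Moreover, for $z\in\Omega$ we have $e(\theta(z),\sigma(z))\le C|F(z)|$ in exact mode, and $|\theta(z)-\Pi_\tau(\theta(z))|\le|F(z)|$ in smoothed mode.

*Proof:* The vector $J^*_{i,\theta}$ is the fixed point of a uniform contraction that is continuous in $\theta$, and the Bellman equation defines its graph. Hence $v$ is continuous, bounded, and subanalytic. The softmax evaluates the exponential only on a compact interval. On fully mixed profiles, $\pi_\sigma$ is the unique solution of a linear system with polynomial coefficients, so it is continuous and semialgebraic. Thus $G$ is continuous and subanalytic on $\Omega$.

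For $y>0$, the map $z\mapsto G(z)+y$ sends the compact convex set $X+y\subset\Omega$ into itself. By Brouwer's theorem it has a fixed point. Let $H(y)$ be the lexicographically least one.

Projection onto $\Theta$ is nonexpansive and fixes $\Pi$, so $|\theta(z)-\Pi|\le|F(z)|$ in both modes.

In exact mode, put $\sigma=\sigma(z)$ and $\sigma'=\operatorname{proj}_\Sigma[\sigma-v]$. Each block of $z_\sigma$ has sum within $C|F(z)|$ of one. Therefore $|\sigma-z_\sigma|$, and hence $|\sigma-\sigma'|$, is at most $C|F(z)|$. In each block, the projection inequality gives

$$\langle v,\sigma'-\sigma''\rangle\le\langle\sigma-\sigma',\sigma'-\sigma''\rangle\le\sqrt2\,|\sigma-\sigma'|$$

for every probability vector $\sigma''$. Since $v$ is bounded, $\Delta(\theta(z),\sigma)\le C|F(z)|$. $\square$

Call a deployed node of phase $j$ *accurate* if $|F_l-F(z_l)|\le\lambda^{-6}t$.

*Claim 4.2:* Given the history before its interval, a deployed node is inaccurate with probability at most $C\lambda^{-9}$.

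*Proof:* In exact mode, step 2b ensures that all action probabilities are at least $t/C$. In smoothed mode they are bounded below by a constant. In both modes, (1) gives $\operatorname{hit}(\sigma)\le Ct^{-K}$ for the value of $K$ used by the algorithm.

Let $\bar f$ be a coordinate of $f(\cdot,\theta)-\Pi(\theta,\sigma)$, and let $s^\circ$ attain the minimum in $\operatorname{hit}(\sigma)$. Let $\psi(s)$ be the expected sum of $\bar f$ over the stages before reaching $s^\circ$, starting from $s$. Then $\|\psi\|_\infty\le Ct^{-K}$, and $\psi-P_\sigma\psi=\bar f$ away from $s^\circ$. This identity also holds at $s^\circ$, because both sides have stationary mean zero and $\pi_\sigma(s^\circ)>0$.

Telescoping shows that every partial sum of $\sum_{k\ge1}P_\sigma^k\bar f$ is bounded by $2\|\psi\|_\infty$. Expanding the square and conditioning on the earlier state in each cross term gives, from any starting state,

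$$E\Big\{\Big(\sum_{k=1}^L\bar f(s(k))\Big)^2\Big\}\le L\|\bar f\|_\infty^2+4L\|\bar f\|_\infty\|\psi\|_\infty\le CLt^{-K}.$$

So $F_l$ has mean square error at most $Ct^{-K}/L\le C\lambda^{-21}t^2$. Chebyshev's inequality completes the proof. $\square$

The next claim uses the following result of Pawłucki [14]; see also [15, Section 1.8].

*Puiseux theorem with parameters.* Let $U$ be a nonempty open box, and let $\phi$ be bounded and subanalytic on $(0,1)\times U$. There are an integer $\nu\ge1$ and a point $u^\circ\in U$ such that $\phi(\zeta^\nu,u)$, defined for $\zeta>0$, extends analytically to a neighborhood of $(0,u^\circ)$.

*Claim 4.3:* There are a rational $u\in(1,2)^D$ and a point $z^\circ$ with the following property. For every large $j$ there is a polynomial bijection $Q$ of $\mathbb R^D$, of degree at most $M$, whose inverse is a polynomial map of degree at most $M^D$, such that for $|\xi|\le\lambda^{-3}$:

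- (i) $|Q^{-1}(H(t(u+\xi)))-\xi|\le C\lambda^{-6}$;
- (ii) $Q(\xi)=H(t(u+\xi'))$ for some $\xi'$ with $|\xi'-\xi|\le C\lambda^{-6}$;
- (iii) $|H(t(u+\xi))-z^\circ|\le C\lambda^{-3}$.

*Proof:* Apply the Puiseux theorem to $(t,u)\mapsto H(tu)$ on $(0,1)\times(1,2)^D$. We obtain an analytic map $h(\zeta,u)$, defined near some $(0,u^\circ)$, that equals $H(\zeta^\nu u)$ for $\zeta>0$. For such $\zeta$, the map $h(\zeta,\cdot)$ is injective, since $F(h(\zeta,u))=\zeta^\nu u$.

*Triangular form.* We construct an analytic change of coordinates $(\zeta,u)\mapsto(\zeta,w)$, near a possibly different point of $\{\zeta=0\}$, in which

$$h_l=\beta_l(\zeta,w_1,\dots,w_{l-1})+\zeta^{\gamma_l}w_l,\qquad l=1,\dots,D. \tag{5}$$

Here the $\beta_l$ are analytic and the $\gamma_l$ are nonnegative integers.

Start with $w=u$, and suppose that (5) holds for all indices below $l$. On a small box, expand $h_l=\sum_{\gamma\ge0}c_\gamma(w)\zeta^\gamma$. Some coefficient must depend on $(w_l,\dots,w_D)$. Otherwise, fixing $\zeta>0$ and $w_1,\dots,w_{l-1}$ would fix $h_1,\dots,h_l$. The remaining components of $h$ would then inject an open subset of $\mathbb R^{D-l+1}$ continuously into $\mathbb R^{D-l}$, which is impossible.

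Let $\gamma_l$ be the first index of such a coefficient. Then

$$h_l=\beta_l(\zeta,w_1,\dots,w_{l-1})+\zeta^{\gamma_l}c(\zeta,w),$$

where $c$ is analytic and $c(0,\cdot)=c_{\gamma_l}$. Move the base point within $\{\zeta=0\}$ and permute $w_l,\dots,w_D$ so that $\partial c/\partial w_l\ne0$ there. Now take $c$ as the new $w_l$. The earlier identities are unaffected, which completes the induction.

Choose a rational $u$ such that $(0,u)$ lies in the final neighborhood. Translate $w$ so that it vanishes at $(0,u)$, absorbing the constants into the $\beta_l$. For an invertible matrix $\Lambda$,

$$w(\zeta,u+\xi)=\Lambda\xi+O(|\xi|^2+|\zeta|), \tag{6}$$

and the inverse coordinate change has the corresponding expansion with $\Lambda^{-1}$.

*Truncation.* Set $\zeta=t^{1/\nu}$, and let $\Psi(w)$ denote the right side of (5). Define $\widetilde\Psi$ by replacing each $\beta_l$ with its Taylor polynomial $\widetilde\beta_l$ of degree $M$ at the origin. Because it is triangular and $\zeta>0$, the map $\widetilde\Psi$ is a polynomial bijection of $\mathbb R^D$. Its degree is at most $M$, and back substitution shows that its inverse has degree at most $M^{D-1}$.

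Put $\Gamma=\sum_l\gamma_l$. Since $M\ge\log(1/t)$, for large $j$ and $|w|\le\lambda^{-2}$ we have

$$|\beta_l-\widetilde\beta_l|\le C(C\lambda^{-2})^M\le t^{\Gamma+2}.$$

Given $|w|\le\lambda^{-2}/2$, either of the equations $\widetilde\Psi(w')=\Psi(w)$ and $\Psi(w')=\widetilde\Psi(w)$ can be solved for $w'$ one coordinate at a time. The $\beta_l$ are Lipschitz near the origin, so

$$\zeta^{\gamma_l}|w'_l-w_l|\le t^{\Gamma+2}+C\max_{l'<l}|w'_{l'}-w_{l'}|.$$

Since $\zeta\ge t$, induction gives $|w'-w|\le Ct^2$. In particular, the solution stays in the region where these estimates hold.

Let $Q(\xi)=\widetilde\Psi(\Lambda\xi)$. The first equation and (6) give (i). The second equation and the inverse expansion give (ii). Statement (iii) holds with $z^\circ=h(0,u)$, since $h$ is Lipschitz near $(0,u)$. $\square$

Fix this $u$. Let $B(R)$ be the closed ball of radius $R$ about the origin, and define

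$$E_j(R)=\{H(y):|y-t_ju|\le Rt_j\}.$$

For large $j$ and $R\le\lambda^{-3}$, Claim 4.3 gives

$$E_j(R)\subset Q(B(R+C\lambda^{-6})),\qquad Q(B(R))\subset E_j(R+C\lambda^{-6}). \tag{7}$$

We will propagate the invariant

$$E_j(r_j-\kappa_j)\subset A_j\subset E_j(2r_j). \tag{8}$$

*Claim 4.4:* For large $j$, if (8) holds in a trial with this $u$, then step 2a does not abort. If all nodes of the phase are deployed and accurate, the set produced by step 3 satisfies (8) at $j+1$.

*Proof:* By (7) and (8),

$$Q(B(r-2\kappa))\subset A_j\subset Q(B(3r)).$$

Thus $A_j$ has nonempty interior and the maximal determinant is nonzero. Each $\varphi_l(z)$ is a ratio of determinants, with $z$ replacing $z_l$ in the numerator. Maximality therefore gives $|\varphi_l|\le1$ on $A_j$.

First we bound $\widehat A$ from outside. The components of $Q^{-1}$ belong to $\mathcal P_j$, so $Q^{-1}=\sum_l\varphi_lQ^{-1}(z_l)$. By (4) and (7),

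$$\widehat A\subset Q(B(6mr))\subset E_j(\lambda^{-3}). \tag{9}$$

Next we bound $\widehat A$ from inside. A real polynomial of degree at most $p$ that is bounded by $1$ on $[-1,1]$ is bounded by $\exp(p\sqrt{2\eta})$ on $[-1-\eta,1+\eta]$. This is Chebyshev's extremal inequality [18]. Apply it to $\varphi_l\circ Q$ along lines through the origin, with $p=M^{D+1}$ and

$$1+\eta=\frac{r+\kappa}{r-2\kappa}=1+O(1/\lambda).$$

By (4), the resulting bound is at most $2$ for large $j$. Hence

$$E_j(r)\subset Q(B(r+\kappa))\subset\widehat A. \tag{10}$$

Now consider the polynomial map $F^\circ(z)=t(u+Q^{-1}(z))$, which equals its own interpolant. Claim 4.3(i) and $F(H(y))=y$ give $|F-F^\circ|\le C\lambda^{-6}t$ on $E_j(\lambda^{-3})$. By (9) and the accuracy of the nodes,

$$\sup_{\widehat A}|\widehat F-F|\le C(m+1)\lambda^{-6}t=o(\kappa t). \tag{11}$$

Use primes for quantities at $j+1$. Suppose $|y-t'u|\le t'(r'-\kappa')$. By (4),

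$$|y-tu|\le t(r-\kappa'+|u|\lambda^{-6})\le tr.$$

So $H(y)\in\widehat A$ by (10), and (11) gives $|\widehat F(H(y))-t'u|\le t'r'$. This proves the first inclusion of (8) at $j+1$.

Conversely, let $z\in A_{j+1}$. By (9), $z$ lies in the range of $H$, so $z=H(F(z))$. By (11), $|F(z)-t'u|\le2t'r'$. This proves the second inclusion. $\square$

*Claim 4.5:* Almost surely, some trial never aborts, and it has only finitely many inaccurate nodes.

*Proof:* For every large $j=j_0$ there is a seed $(u,j_0,A)$ satisfying (8). Indeed, (7) gives

$$E_j(r-\kappa)\subset Q(B(r)),\qquad Q(B(3r/2))\subset E_j(2r).$$

Since $Q$ is a homeomorphism, the compact set $Q(B(r))$ is covered by finitely many rational boxes inside $Q(B(3r/2))$.

Consider a trial with such a seed and with $j_0$ large. As long as its nodes are accurate, Claim 4.4 preserves (8), and the remaining tests are passed for the following reasons.

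- By Claim 4.3(iii), nodes of phases $j'\le j$ are within $2C\lambda_{j'}^{-3}\le1/\lambda_{j'}$ of each other.
- Each node is $H(y)\in X+y$ for some $y\in(t,2t)^D$. In exact mode, its policy entries therefore lie in $[t,2]$.
- An accurate node has $|F_l|\le2\sqrt D\,t+\lambda^{-6}t\le3\sqrt D\,t$.

By Claim 4.2 and (4), the expected number of inaccurate nodes in any trial, given the history at its start, is at most

$$C\sum_{j\ge j_0}m_j\lambda_j^{-9}\le C\sum_{j\ge j_0}j^{-8/7}. \tag{12}$$

This is at most $1/2$ for large $j_0$. The enumeration thus contains infinitely many seeds whose trial, if reached, lasts forever with conditional probability at least $1/2$. The probability that all trials abort is therefore zero.

Finally, (12) is finite for every seed, and there are countably many seeds. This gives the second assertion. $\square$

*Completion of the proof:* Consider the trial that lasts forever. Its seed need not be one of those constructed above. By step 2b, its nodes form a Cauchy sequence, with some limit $z^*$. By step 2c and Claim 4.5, all nodes of late phases satisfy

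$$|F(z_l)|\le4\sqrt D\,t_j. \tag{13}$$

Since $G$ takes values in $X$, it follows that $z^*\in X$.

In exact mode, write $z^*=(\theta^*,\sigma^*)$. The deployed pairs converge to this pair, and their errors tend to zero by Claim 4.1. Continuity gives $\Delta(\theta^*,\sigma^*)=0$. Any limit point $\pi^*$ of $\pi_{\sigma(n)}$ is stationary for $P_{\sigma^*}$ and satisfies $\sum_s\pi^*(s)f(s,\theta^*)=\theta^*$. Thus the limit is consistent. In smoothed mode, continuity of $F$ gives $z^*=\Pi_\tau(z^*)$, and we set $\theta^*=z^*$.

In both modes, step 2c implies $\theta_{\rm obs}(n)\to\theta^*$. Since $L_{j+1}/L_j\to1$, the length of $I_n$ is $o(k_n)$. The time average of $f$ therefore converges to $\theta^*$ along all stages.

If $I_n$ belongs to a late phase $j$, then

$$t_j^{-2}\le L_j\le k_n=O(jm_jL_j)=O\big(\lambda_j^{29}t_j^{-(K+2)}\big),\qquad n=O(jm_j)=O(\lambda_j^8).$$

The lower bound on $k_n$ gives $\lambda_j\le(\log k_n)^b$, which proves statement 3. The upper bound then gives

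$$t_j=O\big(k_n^{-1/(K+2)}(\log k_n)^{15b}\big).$$

Together with (13) and Claim 4.1, this proves the error bounds. $\square$

### C. Proof of Theorem 4.2

Take $S=\{0,1\}$, $\Theta=[0,1]$, $f(s)=s$, and initial state $0$. There are $\max(K,1)$ agents. Each has one local state and two actions, with costs $0$ and $1$. When agents $1,\dots,K$ all choose the costly action, the state is redrawn, and equals $1$ with probability $\mu$. Otherwise it is unchanged. For $K=0$, it is redrawn at every stage. Both assumptions hold, and (1) holds with $C=3$.

For $K\ge1$, the probability of a redraw under $\sigma$ is at most $\Delta(\theta,\sigma)^K$. If this probability is zero, both point masses are stationary and $e\ge1/2$. Whenever redraws have positive probability, $e\ge|\theta-\mu|$.

Let $\mu$ be uniform on $[1/3,2/3]$, and generate the outcomes of all redraws in advance. Let $\theta_k$ be the model in use at stage $k$, and let $\mathcal E$ be the event that the error is $o(k^{-1/(K+2)})$. Put $q_k=\lceil k^{2/(K+2)}\rceil$.

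For $K\ge1$, on $\mathcal E$ the conditional probabilities of redraws up to stage $k$ sum to $o(q_k)$. By Lévy's conditional Borel–Cantelli lemma, almost surely on $\mathcal E$ the number of redraws before stage $k$ is at most $q_k$ for all large $k$. For $K=0$ this is immediate.

Let $\widehat\theta_k$ be the model that the rule would use at stage $k$ if all redraw outcomes after the first $q_k$ were replaced by zero. Almost surely on $\mathcal E$, we have $\widehat\theta_k=\theta_k$ eventually, and hence

$$|\widehat\theta_k-\mu|=o(q_k^{-1/2}).$$

On the other hand, $\widehat\theta_k$ depends only on $q=q_k$ outcomes and on randomness independent of both $\mu$ and the outcomes. Condition on that randomness and sum over the possible outcome sequences. For every $\eta>0$,

$$\Pr\big[|\widehat\theta_k-\mu|\le\eta q^{-1/2}\big]\le6\eta q^{-1/2}\sum_{x=0}^q\ \max_{\mu\in[1/3,2/3]}\binom qx\mu^x(1-\mu)^{q-x}\le C\eta,$$

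because each binomial probability is at most $Cq^{-1/2}$. Fatou's lemma gives $\Pr[\mathcal E]\le C\eta$ for every $\eta>0$. Thus $\Pr[\mathcal E]=0$, and Fubini's theorem gives the statement for almost every $\mu$. $\square$

## V. CONCLUDING REMARKS

Seah and Shamma observed that convergence with several parameters would need structure beyond continuity. Subanalyticity supplies enough, provided the revision rule is changed, and it is automatic for finite discounted problems with semialgebraic data. In particular, Theorem 4.1 applies to the Roboflag drill with either stage cost of [1] and any discount factor, without fixed smoothing or idealized measurements.

The exponent $1/(K+2)$ has a simple interpretation. Keeping the optimality gap below $t$ can slow the system by a factor $t^{-K}$, and estimating its statistics to accuracy $t$ costs a further factor $t^{-2}$. Theorem 4.2 shows that both costs are unavoidable in the worst case for the error (2). Singularities of the consistency equations cost at most logarithmic factors, whose powers we have not optimized.

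Three limitations remain. We give no bound on the time spent in aborted trials. The rate concerns the error (2), and we claim no polynomial rate for the distance to the limiting pair. Finally, the agents share one vector per revision, although only polylogarithmically many revisions are needed. Whether the same rate is attainable from private observations alone is open.

## REFERENCES

[1] V. P. Seah and J. S. Shamma, "Multiagent cooperation through egocentric modeling."

[2] M. Earl and R. D'Andrea, "A study in cooperative control: The Roboflag drill," in *Proc. American Control Conference*, 2002.

[3] N. Dudebout and J. S. Shamma, "Empirical evidence equilibria in stochastic games," in *Proc. 51st IEEE Conference on Decision and Control*, 2012, pp. 5780–5785.

[4] A. Hamed, J. R. Marden, and J. S. Shamma, "Learning empirical evidence equilibria under weak environmental coupling," arXiv:2605.17848, 2026.

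[5] I. Esponda, D. Pouzo, and Y. Yamamoto, "Asymptotic behavior of Bayesian learners with misspecified models," arXiv:1904.08551.

[6] D. P. Foster and H. P. Young, "Learning, hypothesis testing, and Nash equilibrium," *Games and Economic Behavior*, vol. 45, pp. 73–96, 2003.

[7] D. P. Foster and S. Hart, "Forecast hedging and calibration," arXiv:2210.07169.

[8] J. Diakonikolas, "Solving stochastic fixed-point equations with high probability," arXiv:2607.09097, 2026.

[9] T. Yoon and N. Loizou, "Dual-anchor acceleration is near-optimal for stochastic monotone root-finding," arXiv:2609.36033, 2026.

[10] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," arXiv:1804.07795.

[11] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Transactions on Automatic Control*, vol. 31, pp. 1097–1103, 1986.

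[12] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, vol. 74, pp. 97–114, 2008.

[13] R. Selten, "Reexamination of the perfectness concept for equilibrium points in extensive games," *International Journal of Game Theory*, vol. 4, pp. 25–55, 1975.

[14] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bulletin of the Polish Academy of Sciences, Mathematics*, vol. 32, pp. 555–560, 1984.

[15] G. Valette, "On subanalytic geometry," arXiv:2507.23622, 2025.

[16] M. Benaïm and M. W. Hirsch, "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games," *Games and Economic Behavior*, vol. 29, pp. 36–72, 1999.

[17] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, pp. 698–712, 1990.

[18] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.
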